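# The Manifold Density Function from Distances Alone: Fast Rates in Every Dimension and the Optimal Rate on Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmgren, Quist, Schupbach, Fasy and Rieck showed that curvature-corrected neighbor counts approximate the manifold density function at small radii. We estimate this function at all radii from the geodesic distance matrix of $m$ uniform points, without knowing the curvature, Euler characteristic or spectrum. For closed $n$-manifolds with $C^s$ metrics and $s$ sufficiently large, the relative error is of order $m^{-1-(2s+1)/n}$. For surfaces this is $m^{-s-3/2}$, and we prove that no estimator improves on it by more than a constant factor.

**Keywords** manifold learning, manifold density function, Ripley's $K$-function, minimax rates, X-ray transform

## 1 Introduction

A manifold learning algorithm returns a distance matrix, which should look as if it came from a uniform sample of a manifold. To check this without ground truth, Holmgren et al. [9] compare neighbor counts with the *manifold density function*
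$$K_{\mathbb X}(r)=\frac{\omega_nr^n}{\operatorname{Vol}(\mathbb X)},$$
where $\omega_n$ is the volume of the Euclidean unit ball. Their main theorem states that, on a closed surface, the aggregated count corrected by scalar curvature approaches $K_{\mathbb X}(r)$ for large samples and small $r$. They then approximate the correction by the Euler characteristic for surfaces, and by the first Laplacian eigenvalue for hypersurfaces. The theorem gives no rate and needs geometric input. It also leaves a bias at fixed radii: on the unit sphere, the corrected count tends to $(1+r^4/360+\cdots)K_{\mathbb X}(r)$. How accurately does the distance matrix itself determine $K_{\mathbb X}$?

The closest answer we know is due to Hayashi, Nomoto and Suzuki [7]. From counts of paths and triangles they obtain consistent estimators of the area and Euler characteristic of a surface, and a $\sqrt m$ limit theorem for an integrated curvature statistic. Hickok and Blumberg [8] estimate scalar curvature consistently from distances, and Fefferman et al. [5] reconstruct a manifold from noisy distances. Cuevas-Pacheco et al. [3] construct unbiased $K$-functions on a known surface. When ambient coordinates are observed instead of geodesic distances, Divol [4] estimates the volume measure of a $C^k$ submanifold at the Wasserstein rate $(\log m/m)^{k/n}$. That rate reflects the spacing of the $m$ points. We use the fact that the $m^2$ geodesics between them probe much finer scales.

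**Contributions.** For closed $n$-manifolds whose metrics are bounded in $C^s$, with $s\ge s_0(n)$, we prove the following.

1. The distance matrix determines $K_{\mathbb X}$, at all radii at once, to relative error $O_P(m^{-1-(2s+1)/n})$ (Theorem 3).
2. For surfaces, the resulting rate $m^{-s-3/2}$ is minimax optimal, with no logarithmic gap (Theorem 11).
3. The neighbor counts admit a correction, computed from the distances, under which they converge to $K_{\mathbb X}(r)$ at *fixed* small radii. The aggregated count converges at rate $1/m$ (Corollary 5).

The exponent has three sources. The distances resolve the metric up to frequency $\lambda=m^{2/n}$, leaving an error $\lambda^{-s}$. Integration along geodesics gains $\lambda^{-1/2}$. Averaging $m^2$ residuals gains $1/m$.

## 2 Background

### 2.1 Definitions from Geometry

**Definition 1 (The Class of Manifolds).** Fix integers $n\ge2$ and $s$, a number $L>1$, and a finite list of closed connected smooth $n$-manifolds, each with a smooth background metric $\bar g$. The class $\mathcal M$ consists of all $(\mathbb X,g)$ with $\mathbb X$ on the list and $g$ a $C^s$ metric satisfying $\|g-\bar g\|_{C^s}\le L$ and $g\ge\bar g/L$.

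Constants in $\lesssim$ and $O(\cdot)$ depend only on $\mathcal M$. The Sobolev norms $\|\cdot\|_t$ and the spectral projections $P_\lambda$ onto frequencies at most $\lambda$ come from the background connection Laplacian.

Choose $\rho>0$ so that the metrics in $\mathcal M$, and their smoothings used below, have injectivity radius above $20\rho$ and have $d^2$ bounded in $C^s$ on $\{d\le10\rho\}$. This is possible because the exponential map is $C^{s-1}$ and the gradient of $d^2/2$ in $x$ is $-\exp_x^{-1}y$. The Jacobian of $\exp_x^{-1}$ at $y$ is the symmetric function
$$\Theta(x,y)=\frac{|\det\partial_x\partial_y(d^2/2)|}{\sqrt{\det g(x)\det g(y)}}.\tag{1}$$
Also, $g(x)$ is the Hessian of $d^2(x,\cdot)/2$ at $x$.

**Lemma 2 (Linearized Distances).** *Let $g_0$ be such a metric, and let $g_0+F$ be a $C^3$-bounded metric with $\|F\|_{C^1}$ small. If $\gamma:[0,1]\to\mathbb X$ is a $g_0$-geodesic from $x$ to $y$ of length at most $8\rho$, then*
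$$d^2_{g_0+F}(x,y)-d^2_{g_0}(x,y)=\int_0^1F(\dot\gamma,\dot\gamma)\,dt+O(\|F\|_{C^1}^2).$$

*Proof.* Let $\gamma_1$ be a minimizing geodesic for $g_0+F$. Geodesics minimize energy, so the left side lies between $\int F(\dot\gamma_1,\dot\gamma_1)$ and $\int F(\dot\gamma,\dot\gamma)$. The curve $\gamma_1$ solves the $g_0$-geodesic equation up to $O(\|F\|_{C^1})$. Since $\exp_x^{-1}$ is Lipschitz, $\gamma_1$ is within $O(\|F\|_{C^1})$ of $\gamma$ in $C^1$. ∎

### 2.2 Sampling and Approximation

The sample $X=(x_1,\dots,x_m)$ is drawn independently from the normalized volume of $(\mathbb X,g)\in\mathcal M$. An *estimator* is a function of the matrix $D_{ij}=d(x_i,x_j)$, and may depend on $\mathcal M$. Whenever we choose an object satisfying stated conditions, we use a universally measurable selection. If none exists, the estimator returns a default value.

Throughout, $s\ge s_0(n)$ is sufficiently large and $m\to\infty$. Put
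$$\eta=m^{-s/n}.$$
We write $O^*(B)$ for a quantity that is $O(m^cB)$ with $c$ depending **only on $n$**. For each of the finitely many exponents $\beta'<\beta$ that occur, we may therefore assume $O^*(\eta^\beta)\le\eta^{\beta'}$. We use two standard facts.

**(A1)** If $|\varphi|\le\tau$ on an $O(\delta)$-dense subset of a fixed ball, and $\delta$ is small, then $\|\varphi\|_\infty\lesssim\tau+\delta^k\|\varphi\|_{C^k}$. This follows from Taylor's theorem and local polynomial reproduction; see [14].

**(A2)** Let $\beta\le3$. A function or tensor that is bounded in $H^{s-1}$, and is $O^*(\eta^\beta)$ in $H^{-1}$ or $C^0$, is $O^*(\eta^\beta)$ in $C^3$. Indeed, interpolation loses a factor $\eta^{-c(n)/s}$, which is a power of $m$ independent of $s$.

## 3 An Intrinsic Estimator of the Manifold Density Function

**Theorem 3 (Rate of Convergence).** *For each $n\ge2$ there is $s_0(n)$ with the following property. If $s\ge s_0(n)$, there are an estimator $\widehat K$ and a constant $C$ such that, for all $t>0$,*
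$$\limsup_{m\to\infty}\ \sup_{(\mathbb X,g)\in\mathcal M}\mathbb P\left(\sup_{r>0}\left|\frac{\widehat K(r)}{K_{\mathbb X}(r)}-1\right|>t\,m^{-1-\frac{2s+1}{n}}\right)\le\frac C{t^2}.$$

We take $\widehat K(r)=\omega_nr^n/\widehat V$, so the task is to estimate the volume. Split $X$ into thirds $X^1,X^2,X^3$. The first gives a model of $\mathbb X$, and the second refines it until linearization errors are negligible. The third corrects the volume of the refined model.

A *model of order $\beta$* is a member $(\widehat{\mathbb X},\hat g)$ of $\mathcal M$ with a diffeomorphism $T:\mathbb X\to\widehat{\mathbb X}$, such that $T$ and $T^{-1}$ are bounded in $C^s$ and
$$\|T_*g-\hat g\|_{C^1}\le\eta^\beta.$$
For our models, $(\widehat{\mathbb X},\hat g)$ and all the positions $T(x_i)$ will be computable from $D$.

### 3.1 A First Model and Corrected Counts

Let $\delta=m^{-0.95/n}$. A *candidate* is a member of $\mathcal M$ with a $\delta$-dense labelled set of points having the distance matrix of $X^1$. With probability $1-o(1)$, the true configuration is a candidate. Choose any candidate $(\widehat{\mathbb X},\hat g)$, with distance $\hat d$.

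We compare candidates through landmark coordinates, as in the Gromov–Katsuda embedding [10]. Let $(p_l)$ be a maximal $\rho_1$-separated subset of the labelled points, where $\rho_1$ is a small constant. Let $\phi$ be smooth, with $\phi'<0$ on $[0,4\rho^2)$ and $\phi=0$ beyond. On a candidate $c$, define
$$E_c(x)=\big(\phi(d^2(x,p_l))\big)_l,$$
and write $\widehat E$ for this map on $\widehat{\mathbb X}$.

For an orthonormal frame $(e_i)$ at $x$, landmarks near $\exp_x(\rho e_i/2)$ give a chart around $x$ whose size is independent of $\rho_1$. Points at distance at least $10\rho_1$ are separated by a landmark near one of them. Thus $\widehat E$ is a uniformly bi-Lipschitz $C^s$ embedding. Patch its local left inverses by a partition of unity inside a fixed smooth Euclidean embedding of $\widehat{\mathbb X}$, and retract onto $\widehat{\mathbb X}$. This gives a $C^s$-bounded map $\Psi$, defined on a neighborhood of $\widehat E(\widehat{\mathbb X})$ of fixed size, with $\Psi\circ\widehat E=\mathrm{id}$.

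**Lemma 4 (First Model).** *For every candidate $c$, the map $T_c=\Psi\circ E_c$ is a diffeomorphism onto $\widehat{\mathbb X}$ that matches labelled points. It and its inverse are bounded in $C^s$. The pushed-forward metric $g_c$, with distance $d_c$, satisfies*
$$\|d_c^2-\hat d^2\|_{C^3(\hat d\le8\rho)}=O^*(\eta^{0.95}),\qquad\|g_c-\hat g\|_{C^1}\le\eta^{0.9},$$
*and*
$$\Psi\big((\phi(d_c^2(x,p_l)))_l\big)=x\qquad(x\in\widehat{\mathbb X}).\tag{2}$$

*Proof.* The maps $E_c$ and $\widehat E$ agree on labelled points. Hence $T_c$ is defined everywhere, is bounded in $C^s$, matches labelled points, and distorts distances by $O(\delta)$.

On $\{d\le9\rho\}$, the function $d^2(x,y)-\hat d^2(T_cx,T_cy)$ is bounded in $C^s$ and vanishes on labelled pairs. By (A1) and (A2), it is $O^*(\eta^{0.95})$ in $C^3$. Its Hessian on the diagonal gives the metric estimate and shows that $T_c$ is invertible on balls of fixed size. Since $T_cx=T_cy$ forces $d(x,y)\lesssim\delta$, the map is a diffeomorphism. Equation (2) restates its definition. ∎

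The true candidate thus gives a model of order $0.9$. The position $T(x_i)$ is computed from the distances between $x_i$ and the landmarks. This already suffices to correct the counts. For a known surface, Jacobian weighting is the tangent plane construction of [3].

**Corollary 5 (Convergence at Fixed Radii).** *Let $\widehat\Theta$ be the function (1) for $\hat g$. For fixed $0<r\le\rho$, put*
$$\widetilde K_i(r)=\frac1{m-1}\sum_{j\ne i}\mathbf 1\{D_{ij}<r\}\,\widehat\Theta(Tx_i,Tx_j).$$
*Then $\widetilde K_i(r)=K_{\mathbb X}(r)+O_P(m^{-1/2})$, and $\frac1m\sum_i\widetilde K_i(r)=K_{\mathbb X}(r)+O_P(m^{-1})$.*

*Proof.* By Lemma 4, replacing the weights by the true $\Theta$ costs $O^*(\eta^{0.9})=o(1/m)$. For every $x$, the integral of $\Theta(x,\cdot)$ over $B(x,r)$ is exactly $\omega_nr^n$. So each summand has conditional mean $K_{\mathbb X}(r)$ given either endpoint. The summands for distinct unordered pairs are therefore bounded and uncorrelated. ∎

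### 3.2 The Linearized Problem

Fix a model of order $\beta\in\{0.9,1.5\}$ and work on $\widehat{\mathbb X}$. Put $g'=T_*g$ and $\ell=m^{-\beta/n}$, so that $\ell^s=\eta^\beta$. Smooth $\hat g$ in charts at scale $\ell$, using a compactly supported kernel whose moments of orders $1,\dots,s+1$ vanish. The resulting known metric $g_0$ satisfies
$$\|g_0-\hat g\|_{C^j}\lesssim\ell^{s-j}\quad(j\le s),\qquad\|g_0\|_{C^{s+1}}\lesssim\ell^{-1}.$$
Let $d_0$ be its distance and $\mu$ its normalized volume. Let $\nabla$ be its *symmetrized* covariant derivative on one-forms. Adjoints on tensors are taken in $L^2(g_0)$ unless another norm is specified.

Parametrize nearby pairs as $(x,y)=(\gamma_\xi(0),\gamma_\xi(t))$, where $\xi$ is a unit tangent vector. Write $d\xi$ for Liouville measure. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(\rho/2,5\rho)$ and equal to $1$ on $[\rho,4\rho]$. Fix also a smooth probability density $a$ supported in $(\rho,2\rho)$.

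Let $Z$ be the space of symmetric functions $u(x,y)$ in $L^2(\chi(t)\,d\xi\,dt)$, with norm $\|u\|$. For symmetric two-tensors $f$, one-forms $v$ and $u\in Z$, define
$$If(\xi,t)=\int_0^tf(\dot\gamma_\xi,\dot\gamma_\xi),\qquad Gv=I\nabla v=v(\dot\gamma_\xi(t))-v(\xi),$$
$$Bu(z)=\int_{S_z}\xi\otimes\xi\iint a(t)a(t')\,u\big(\gamma_\xi(-t),\gamma_\xi(t')\big)\,dt\,dt'\,d\xi .$$
Here $S_z$ is the unit sphere at $z$. The operator $I$ is the X-ray transform, and $G$ describes the effect of moving the points. The back-projection $B$ uses only the middle of each geodesic, which keeps its sampling variance small.

**Lemma 6 (X-ray Estimates).**

*(a) We have $\|If\|\lesssim\|f\|_{-1/2}$, $\|Bu\|_{1/2}\lesssim\|u\|$, $\|BIf\|_{3/2}\lesssim\|f\|_{1/2}$, and*
$$\|f\|_{-1/2}\lesssim\|BIf\|_{1/2}+\|\nabla^*f\|_{-3/2}+\|f\|_{-2}.$$

*(b) We have $\|Gv\|\lesssim\|v\|_0\lesssim\|Gv\|+\|v\|_{-1}$ and $\|BGv\|_{1/2}\lesssim\|v\|_{-1}$.*

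*(c) If $F=f+\nabla v$ with $f,v\in L^2$, then $\|F\|_{-1}\lesssim\|IF\|$. The pairing of $F$ with a fixed smooth tensor is an integral of $IF$ against a bounded kernel supported where $\chi=1$.*

*Proof.* (a) We follow the normal operator analysis of Stefanov and Uhlmann [15]. For $W$ smooth on $[0,\infty)$ and zero beyond $5\rho$, set
$$N_Wf(z)=\int_{S_z}\xi\otimes\xi\int_{\mathbb R}W(|t|)\,f(\dot\gamma_\xi(t),\dot\gamma_\xi(t))\,dt\,d\xi.$$
Its kernel is $d_0^{1-n}$ times a function that is smooth in polar coordinates. Thus $N_W$ is a pseudodifferential operator of order $-1$, with principal symbol
$$2\pi W(0)\int_{S_z}\xi^{\otimes4}\,\delta_0(\zeta\cdot\xi)\,d\xi.$$
A symmetric tensor with $f(\zeta,\cdot)=0$, and with $f(\xi,\xi)=0$ for all $\xi\perp\zeta$, is zero. So the pair $(N_W,\nabla^*)$ is elliptic when $W(0)>0$. At the fixed Sobolev orders in (a), the mapping and elliptic estimates involve a number of derivatives of $g_0$ that depends only on $n$. They are therefore uniform for $s\ge s_0(n)$.

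Now $BI=N_W$ with $W(t)=\int_t^\infty a$. Invariance of Liouville measure gives $I^*I=N_W$ with $W(t)=\int(t'-t)_+\chi(t')\,dt'$. This proves everything except the bound on $B$. For that, invariance also gives
$$\langle Bu,f\rangle=\iint u(\xi,t')\int a(t)a(t'-t)\,\partial_tIf(\xi,t)\,dt\,dt'\,d\xi.\tag{3}$$
After integration by parts in $t$, this is $O(\|u\|\,\|If\|)$.

(b) Expanding $\|Gv\|^2$ gives a positive multiple of $\|v\|^2_{L^2(g_0)}$ and a cross term. The cross term and $BG$ both have kernels supported off the diagonal and bounded in $C^{s-3}$.

(c) Given a tensor $\varphi$, let $\varphi^\sharp$ be the quadratic form with $\langle F,\varphi\rangle_z=\int_{S_z}F(\xi,\xi)\varphi^\sharp(\xi)\,d\xi$ for all $F$. Invariance and integration by parts give
$$\langle F,\varphi\rangle=-\iint\partial_t\big[a(t)\varphi^\sharp(\dot\gamma_\xi(t))\big]\,IF(\xi,t)\,dt\,d\xi.\tag{4}$$
This extends from smooth $f,v$ by density, and proves both claims. ∎

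The metric $g'$ is only bounded in $C^{s-1}$. The lost derivative can be recovered by moving the points. Define the Hilbert norm
$$\|(f,v)\|_{\mathcal H}^2=\|f\|_s^2+\ell^{-2}\|f\|_{s-1}^2+\ell^{-2}\|v\|_0^2 .$$

**Lemma 7 (Regularity of the Residual).** *The residual $u_0=d_{g'}-d_0$ has $\|u_0\|=O^*(\eta^\beta)$. Moreover,*
$$u_0=If+Gv+q,\qquad\|(f,v)\|_{\mathcal H}\lesssim1,\qquad\|q\|=O^*(\eta^{2\beta}).$$

*Proof.* The map $S=T^{-1}$ is an isometry from $g'$ to $g$. In coordinates,
$$\partial_{ij}S^k=\Gamma'^{\,l}_{ij}\,\partial_lS^k-\Gamma^k_{ab}(S)\,\partial_iS^a\partial_jS^b .$$
Since $\Gamma'=\widehat\Gamma+O(\ell^s)$, each second derivative of $S$ is the sum of a $C^{s-1}$-bounded function and a function of size $O(\ell^s)$.

Smooth $S$ at scale $\ell$ inside a fixed Euclidean embedding of $\mathbb X$, and retract onto $\mathbb X$. By this decomposition, the resulting map $S_\ell$ is bounded in $C^{s+1}$ and $\|S_\ell-S\|_{C^1}\lesssim\ell^s$. Hence $2f:=S_\ell^*g-g_0$ is bounded in $C^s$ and is $O(\ell^s)$ in $C^0$. Interpolation gives $\|f\|_{s-1}\lesssim\ell$.

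Finally, $S_\ell^*g=(T\circ S_\ell)^*g'$, and $T\circ S_\ell$ is $O(\ell^s)$-close to the identity in $C^1$. Expanding the pullback gives
$$g'-g_0=2f+2\nabla v+O^*(\ell^{2s})$$
uniformly, with $\|v\|_{C^1}\lesssim\ell^s$. Apply Lemma 2, noting that $\|g'-g_0\|_{C^1}=O^*(\ell^s)$. ∎

We also need a solenoidal decomposition whose constants are unaffected by approximate Killing fields. By Korn's inequality, there is an operator $\Pi=CP_\Lambda^*P_\Lambda$, with fixed $C$ and $\Lambda$, such that $\mathcal L=\nabla^*\nabla+\Pi$ is uniformly coercive on $H^1$. Elliptic regularity and duality give
$$\|\mathcal L^{-1}w\|_{t+2}\lesssim\|w\|_t\qquad(-3\le t\le s-2).$$
At the next order, the $C^{s+1}$ norm of $g_0$ enters only through the zeroth-order coefficients of $\mathcal L$ and $\nabla$. Thus
$$\|w\|_{s+1}+\|\nabla w\|_s\lesssim\|\mathcal Lw\|_{s-1}+\ell^{-1}\|w\|_s.$$

For $F=f+\nabla v$, put $v'=\mathcal L^{-1}\nabla^*F$ and $f'=F-\nabla v'$. Then $\nabla^*f'=\Pi v'$, and
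$$f'=f+\nabla w,\qquad w=\mathcal L^{-1}(\Pi v-\nabla^*f).\tag{5}$$
The preceding estimates give
$$\|f'\|_s\lesssim\|(f,v)\|_{\mathcal H},\qquad\|f'\|_{-1}\lesssim\|F\|_{-1},\qquad\|f'\|_{-2}+\|v'\|_{-1}+\|\nabla^*f'\|_0\lesssim\|F\|_{-2}.\tag{6}$$

**Lemma 8 (Stability at Finite Frequency).** *There is a map $b:Z\to\mathbb R^{O(1)}$, given by bounded kernels supported where $\chi=1$, with the following property. For $\lambda\ge1$, let $A_\lambda u=(P_\lambda Bu,\,bu)\in H^{1/2}\oplus\mathbb R^{O(1)}$. Then every $u=If+Gv$ satisfies*
$$\|u\|\lesssim\|A_\lambda u\|+\|G^*u\|_0+\lambda^{-s-1/2}\|(f,v)\|_{\mathcal H}.$$

*Proof.* Write $u=If'+Gv'$ and $Y=\|f'\|_{-1/2}+\|v'\|_0$, so that $\|u\|+\|F\|_{-1}\lesssim Y$. Lemma 6 and (6) give
$$\|f'\|_{-1/2}\lesssim\|P_\lambda Bu\|_{1/2}+\lambda^{-1}\|f'\|_{1/2}+\|F\|_{-2}.$$
By interpolation and absorption, the middle term may be replaced by $\lambda^{-s-1/2}\|f'\|_s$. Next, the identity $\|Gv'\|^2=\langle v',G^*u\rangle-\langle Gv',If'\rangle$ and Lemma 6(b) give
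$$\|v'\|_0\lesssim\|G^*u\|_0+\|f'\|_{-1/2}+\|F\|_{-2}.$$
Lastly, $\|F\|_{-2}\lesssim\|P_{\Lambda'}F\|_0+Y/\Lambda'$. Fix $\Lambda'$ large enough to absorb the second term. By Lemma 6(c), we can take $bu$ to be the coordinates of $P_{\Lambda'}F$. ∎

### 3.3 Fitting the Residual

Given the model, the positions of $O(m)$ fresh points have a joint law within $O(m\eta^\beta)=o(1)$ in total variation of independent draws from $\mu$. We therefore treat them as such draws. At their pairs we observe $u_0(Tx_i,Tx_j)=D_{ij}-d_0(Tx_i,Tx_j)$.

The next iteration adapts multilevel Monte Carlo approximation, as in Krieg [11], to observations on pairs with unknown displacements.

**Lemma 9 (Fitting).** *From at most $m/6$ fresh points we can compute $\hat u\in Z$ such that, for a random one-form $\hat v$, the function $u_N=u_0-\hat u-G\hat v$ satisfies*
$$(\mathbb E\|u_N\|^2)^{1/2}\lesssim m^{-(2s+1)/n}+\|q\|,\qquad(\mathbb E\|\hat v\|_0^2)^{1/2}=O^*(\eta^{0.9}).$$
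*The function $u_N-q$ has the form $If+Gv$. The values of $u_N$ at pairs of further sample points are computable from $D$.*

*Proof.* **Sampling the operators.** Write
$$A_\lambda u=\iint\alpha(x,y)u(x,y)\,d\mu\,d\mu$$
with a Hilbert-valued kernel $\alpha$. By (3), pairing the first component of $\alpha$ with a unit vector of $H^{1/2}$ gives a line integral, with bounded weight, of a tensor $\varphi=P_\lambda\varphi$ with $\|\varphi\|_0\lesssim\lambda^{1/2}$. The integral runs over the part of the geodesic at distance at least $\rho$ from both ends.

Sobolev's inequality on balls of radius $1/\lambda$ gives $\int_\gamma|\varphi|^2\lesssim\lambda^{n-1}\|\varphi\|_0^2$. Hence $\|\alpha(x,y)\|^2\lesssim\lambda^n$. With one endpoint fixed, polar coordinates show that the line integral has $L^2(\mu)$ norm $O(\|\varphi\|_0)$ in the other endpoint. Hence
$$\Big\|\int\alpha(x,y)u(x,y)\,d\mu(y)\Big\|^2\lesssim\lambda\int\chi(d_0)\,u(x,y)^2\,d\mu(y),$$
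and the same holds with $x$ and $y$ exchanged.

Let $\widehat A_\lambda u$ be the average of $\alpha u$ over the product of two independent batches of $M$ points. It is unbiased. Sorting pairs of terms by their shared points gives
$$\mathbb E\|\widehat A_\lambda u\|^2\lesssim\Big(1+\frac\lambda M+\frac{\lambda^n}{M^2}\Big)\|u\|^2\lesssim\|u\|^2\qquad\text{when }\lambda=M^{2/n}.$$
Similarly, $G^*u(x)$ is an integral of $u(x,\cdot)$ against a kernel of size $O(\chi)$. Averaging over the second batch gives an unbiased $\widehat{G^*}u$ with $\mathbb E\|\widehat{G^*}u\|_0^2\lesssim\|u\|^2$.

**Approximation spaces.** Let $\mathcal T(f,v)=If+Gv$, viewed as a map $\mathcal H\to Z$. Put $\varepsilon_\lambda=C_1\lambda^{-s-1/2}$, and let $Q_\lambda$ be the spectral projection of $\mathcal T\mathcal T^*$ for $[\varepsilon_\lambda^2,\infty)$. Then
$$\|(1-Q_\lambda)\mathcal Tp\|\le\varepsilon_\lambda\|p\|_{\mathcal H}.$$
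Every $u$ in the range of $Q_\lambda$ equals $\mathcal Tp$ for some $p$ with $\|p\|_{\mathcal H}\le\|u\|/\varepsilon_\lambda$. For a large constant $C_1$, Lemma 8 therefore gives $\|u\|^2\lesssim\|A_\lambda u\|^2+\|G^*u\|_0^2$ on this range. The operators $A_\lambda$ and $G$ are uniformly bounded, so for every $u\in Z$,
$$\big\langle u,(Q_\lambda A_\lambda^*A_\lambda+GG^*)u\big\rangle\ge c\|u\|^2-C\|(1-Q_\lambda)u\|^2.\tag{7}$$

**Iteration.** For small constants $\kappa,\kappa'>0$, put
$$N=\left\lfloor\frac{\log\sqrt m}{\log(1+\kappa)}\right\rfloor,\qquad M_k=\lfloor\kappa'm(1+\kappa)^{k-N}\rfloor,\qquad\lambda_k=M_k^{2/n}.$$
At step $k=0,\dots,N-1$, use two fresh batches of size $M_k$ and set
$$v_k=\widehat{G^*}u_k,\qquad u_{k+1}=u_k-\tau Q_{\lambda_k}A_{\lambda_k}^*\widehat A_{\lambda_k}u_k-\tau Gv_k .$$
The first correction is a known element of $Z$. Let $\hat u$ be the sum of these corrections, and let $\hat v=\tau\sum_kv_k$. To evaluate $v_k$ at a later sample point, we need $u_k$ only on pairs joining that point to the current batch. By induction, all required values are computable.

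Fix $\tau$ small. Expanding the square, and using (7) and the second moment bounds, we obtain
$$\mathbb E\big[\|u_{k+1}\|^2\mid u_k\big]\le(1-c)^2\|u_k\|^2+C\|(1-Q_{\lambda_k})u_k\|^2,$$
where $c>0$ does not depend on $\kappa$ or $\kappa'$. Put $e_k=(\mathbb E\|u_k\|^2)^{1/2}$. The ranges of the $Q_{\lambda_k}$ increase with $k$, so Lemma 7 gives
$$e_{k+1}\le(1-c)e_k+C\varepsilon_{\lambda_k}\Big(1+\ell^{-1}\sum_{j<k}e_j\Big)+C\|q\|.$$
Here $\varepsilon_{\lambda_k}\lesssim\eta$ and $N=O(\log m)$. By induction, $e_k=O^*(\eta^{0.9})$ uniformly in $k$, and the bracket is at most $2$. This proves the bound on $\hat v$, and also gives
$$e_N\lesssim(1-c)^N+\sum_{k<N}(1-c)^{N-k}\varepsilon_{\lambda_k}+\|q\|.$$
Choose $\kappa$ with $(1-c)(1+\kappa)^{2(2s+1)/n}\le1$. The first two terms are then $O(m^{-(2s+1)/n})$. Finally, choose $\kappa'$ so that $2\sum_kM_k\le m/6$. ∎

### 3.4 A Second Model

For the first model, the nonlinear error $q=O^*(\eta^{1.8})$ is too large for Theorem 3. We use the fit to select a better candidate.

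**Lemma 10 (Second Model).** *With probability $1-o(1)$, a model of order $1.5$ can be computed from $X^1\cup X^2$.*

*Proof.* Apply Lemma 9 to the first model, using $X^2$. Call a candidate $c$ *acceptable* if
$$\|d_c-d_0-\hat u-Gv\|\le m^{c_0}\eta^{1.8}\quad\text{for some $v$ with }\|v\|_0\le m^{c_0}\eta^{0.9}.$$
For a suitable $c_0(n)$, Markov's inequality shows that the true candidate $c$ is acceptable with probability $1-o(1)$. Choose any acceptable $c'$, and put $F=g_c-g_{c'}$. We show that $\|F\|_{C^1}=O^*(\eta^{1.8})$. The manifold of $c'$, with the map $T_{c'}^{-1}\circ T_c$, is then the required model.

By Lemma 2, $\|IF+Gv\|=O^*(\eta^{1.8})$ for some $v$ with $\|v\|_0=O^*(\eta^{0.9})$. Define $w$ by (5) for the pair $(F,v)$. Since $F$ is bounded in $C^{s-1}$, we have $\|w\|_s\lesssim1$, and also $\|w\|_1=O^*(\eta^{0.9})$. By (6) and Lemma 6(c), $\|F+\nabla w\|_{-1}=O^*(\eta^{1.8})$. Thus (A2) gives
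$$\|w\|_\infty=O^*(\eta^{0.9}),\qquad\|F+\nabla w\|_\infty=O^*(\eta^{1.8}).$$

Regard $w$ as a vector field, and set
$$Hw(x,y)=\tfrac12\big(\partial_x\hat d^2\cdot w(x)+\partial_y\hat d^2\cdot w(y)\big).$$
With $d_0$ in place of $\hat d$, this expression equals $d_0Gw$. By Lemma 2 and (A2), $d_0^2-\hat d^2$ is $O^*(\eta^{0.9})$ in $C^1$. Lemma 2 therefore yields, on $\{\hat d\le6\rho\}$,
$$d_c^2-d_{c'}^2=-Hw+O^*(\eta^{1.8}).\tag{8}$$

Subtract the identities (2) for $c$ and $c'$, and expand about $\hat d^2$ using (8). The terms containing $w(x)$ sum to $-\frac12w(x)$, because $d\Psi\circ d\widehat E=\mathrm{id}$. It follows that $w=w_1+O^*(\eta^{1.8})$, where
$$w_1(x)=-d\Psi_{\widehat E(x)}\Big[\big(\phi'(\hat d^2(x,p_l))\,\partial_y\hat d^2(x,p_l)\cdot w(p_l)\big)_l\Big].$$
This formula involves $w$ only at the landmarks, so $Hw_1$ is $O^*(\eta^{0.9})$ in $C^{s-1}$. On labelled pairs $d_c=d_{c'}$, so there $Hw_1=O^*(\eta^{1.8})$. By (A1), on $\{\hat d\le5\rho\}$,
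$$Hw_1=O^*(\eta^{1.8}+\delta^{s-1}\eta^{0.9})=O^*(\eta^{1.8}).$$
By (8) and (A2), $d_c^2-d_{c'}^2$ is $O^*(\eta^{1.8})$ in $C^3$ near the diagonal. Taking the Hessian proves the claim. ∎

### 3.5 Correcting the Volume

*Proof of Theorem 3.* Work with the second model, for which $\|q\|=O^*(\eta^3)$. Apply Lemma 9 using half of $X^3$. Define
$$\mathcal V(u)=-\frac1{\omega_n}\iint a'(t)\,u(\xi,t)\,dt\,d\xi=\iint\varpi(x,y)\,u(x,y)\,d\mu\,d\mu.$$
The weight $\varpi$ is known, symmetric, bounded, and supported where $\chi=1$. By (4), $\mathcal V(IF)=\int\operatorname{tr}F$. In particular, $\mathcal V(Gv)=0$ by the divergence theorem. The first variation of volume and Lemma 2 now give
$$\operatorname{Vol}(\mathbb X)=\operatorname{Vol}(g_0)+\mathcal V(\hat u)+\mathcal V(u_N)+O^*(\eta^3).\tag{9}$$

Only $\mathcal V(u_N)$ is unknown. Write $u_N=IF+q$. The row integral $\int\varpi\,IF\,d\mu(y)$ is a constant multiple of
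$$\int_{S_x}\int a(t)\,F(\dot\gamma_\xi(t),\dot\gamma_\xi(t))\,dt\,d\xi .$$
As an operator on $F$, this has a $C^{s-3}$-bounded kernel. By Lemma 6(c), the row integral therefore has $H^n$ norm $O(\|u_N-q\|)$.

We exploit this smoothness with control variates, an idea going back to Bakhvalov [2]. Take three fresh groups of points, each of size comparable to $m$. Let $P=P_\lambda$ with $\lambda=m^{1/(2n)}$, acting on functions. Let $\widehat P_1,\widehat P_2$ be its unbiased sample versions from the first two groups. The kernel of $P$ is $O(\sqrt m)$ on the diagonal, so
$$\mathbb E\|(\widehat P_i-P)\varphi\|_0^2\lesssim m^{-1/2}\|\varphi\|_0^2.$$
Since $P\widehat P_1=\widehat P_1$, the function $\varphi_2=(1-\widehat P_2)(1-\widehat P_1)\varphi$ satisfies
$$\mathbb E\|\varphi_2\|_0^2\lesssim\|(1-P)\varphi\|_0^2+m^{-1}\|\varphi\|_0^2 .$$
Integrate the known function $\varphi-\varphi_2$ exactly, and average $\varphi_2$ over the third group. This is a linear quadrature rule for $\mu$, whose error functional $\mathcal E$ satisfies
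$$\mathbb E|\mathcal E\varphi|^2\lesssim\min\big(m^{-1}\|\varphi\|_0^2,\ m^{-2}\|\varphi\|_n^2\big).\tag{10}$$

Apply the tensor product of two independent such rules to $\varpi u_N$. The error functional is
$$\mathcal E\otimes\mu+\mu\otimes\mathcal E'+\mathcal E\otimes\mathcal E'.$$
For the last term, use the first bound in (10) twice. For each of the other terms, use the second bound on the row integral of $IF$, and the first bound on that of $q$. The mean square error is at most a constant times
$$m^{-2}\,\mathbb E\|u_N\|^2+m^{-1}\|q\|^2\lesssim m^{-2-2(2s+1)/n}.$$
Here we used $O^*(\eta^3)\le m^{-1-(2s+1)/n}$, which holds for large $s$.

Substituting this estimate of $\mathcal V(u_N)$ into (9) defines $\widehat V$. Volumes in $\mathcal M$ are bounded below, and the excluded events have probability $o(1)$ uniformly. Chebyshev's inequality completes the proof. ∎

## 4 Optimality for Surfaces

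**Theorem 11 (Lower Bound).** *Let $n=2$, let $s$ be sufficiently large, and suppose the list in Definition 1 contains the round unit sphere. There is $c>0$ such that, for all large $m$, every $r>0$ and every estimator $\widehat K(r)$,*
$$\sup_{(\mathbb X,g)\in\mathcal M}\mathbb P\left(\left|\frac{\widehat K(r)}{K_{\mathbb X}(r)}-1\right|>c\,m^{-s-3/2}\right)\ge\frac13.$$

We use metrics $(1+\varphi)^2\bar g$ on $\mathbb S^2$. Let $X$ be uniform for the round metric. Call the minimizing arcs between its points *edges*, and let $I_X\varphi=(\int_e\varphi)_e$ be the vector of edge integrals. We first find a perturbation that changes the area but lies in the kernel of $I_X$. We then hide its nonlinear effect on the distances.

### 4.1 A Perturbation Invisible to First Order

Functions invisible to finitely many projections are known in tomography as ghosts [12, 13]. We need one with nonzero mean and sharp norm bounds. Define
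$$\Phi F(\zeta)=\int_{\mathbb S^2}\frac{F(z)}{\zeta\cdot z+i0}\,dz\qquad(\zeta\in\mathbb S^2),$$
and let $\mathbb S^2_+$ be the open upper hemisphere. This is a form of the Fantappiè transform. Part (b) below is a spherical version of the relation between fan-beam and Radon data in [6]. Part (c) uses the Hermite–Genocchi identity that underlies Kergin interpolation [1].

**Lemma 12 (Properties of the Transform).**

*(a) $\|\Phi F\|_{t+1/2}\asymp\|F\|_t$ for every $t$, and $\int\Phi F=-2\pi^2i\int F$.*

*(b) If $F$ is smooth and $\Phi F$ vanishes on the great circle $x^\perp$, then $F$ integrates to zero on every half great circle from $x$ to $-x$.*

*(c) For real $F,\nu\in C_c^\infty(\mathbb S^2_+)$ and $x\in\mathbb R^3$, there is a real $F'\in C_c^\infty(\mathbb S^2_+)$ with $\Phi F'=(\zeta\cdot x)\,\Phi\nu\,\Phi F$.*

*Proof.* (a) By the Funk–Hecke formula, $\Phi$ multiplies harmonics of degree $l$ by $2\pi\int_{-1}^1\mathsf P_l(t)(t+i0)^{-1}dt$, where $\mathsf P_l$ is the Legendre polynomial. The integral has modulus $\pi(l-1)!!/l!!$ for even $l$, and $2(l-1)!!/l!!$ for odd $l$. Both are comparable to $(1+l)^{-1/2}$. For $l=0$ the integral is $-i\pi$.

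(b) In polar coordinates about $x$, the factor $\sin t$ in the area element cancels. For $\zeta\perp x$,
$$\Phi F(\zeta)=\int_{\xi\in x^\perp}\frac1{\zeta\cdot\xi+i0}\int_0^\pi F(x\cos t+\xi\sin t)\,dt\,d\xi.$$
On the circle, convolution with $(\cos\alpha+i0)^{-1}$ has Fourier multipliers of modulus $2\pi$. It is therefore injective.

(c) For a test function $\psi$, let $\tilde\psi$ be its homogeneous extension of degree $-1$. Define
$$\langle F',\psi\rangle=-\iint\int_0^1(x\cdot\operatorname{grad}\tilde\psi)\big((1-t)y+tz\big)\,dt\,F(y)\nu(z)\,dy\,dz.$$
This real distribution is compactly supported in $\mathbb S^2_+$, by convexity. Take $\psi(z)=1/(\zeta'\cdot z)$ with $\zeta'=\zeta+i\tau e_3$ and $\tau>0$, and use
$$\int_0^1\frac{dt}{\big(\zeta'\cdot((1-t)y+tz)\big)^2}=\frac1{(\zeta'\cdot y)(\zeta'\cdot z)}.$$
Letting $\tau\downarrow0$ gives the stated identity. Its right side is smooth, so $F'$ is smooth by (a). ∎

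**Lemma 13 (A Ghost with Nonzero Mean).** *Let $h=c_1/m$, where $c_1$ is a small constant. With probability at least $0.96$, there is a real $F\in C_c^\infty(\mathbb S^2_+)$ such that*
$$I_XF=0,\qquad\int F\ge\tfrac12,\qquad\|F\|_k\lesssim h^{-k-1/2}\quad(0\le k\le s+2).$$

*Proof.* Let $\nu_x$ be a radial probability density, smooth at scale $h$ and supported within distance $h$ of $x$. Put $b_x(\zeta)=(\zeta\cdot x)\Phi\nu_x(\zeta)$, which vanishes on $x^\perp$. We claim that
$$h^k|\partial^k(b_x-1)(\zeta)|\le C_k\,(1+|\zeta\cdot x|/h)^{-2}.\tag{11}$$

Write $t=\zeta\cdot x$. For $|t|\le2h$, use $\partial^k\Phi\nu_x=O(h^{-1-k})$. This holds because rotational derivatives pass onto $\nu_x$, leaving the Cauchy transform of a marginal of size $O(h^{-1-k})$ that is smooth at scale $h$. For $|t|>2h$, write
$$b_x-1=\int\frac{\zeta\cdot(x-z)}{\zeta\cdot z}\,\nu_x(z)\,dz.$$
Derivatives of order $k\ge1$ are $O(h|t|^{-k-1})$. For $k=0$, replacing the denominator by $t$ costs $O(h^2/t^2)$, and $\int(x-z)\nu_x=O(h^2)$. This proves (11).

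Fix $F_0\in C_c^\infty(\mathbb S^2_+)$ with integral $1$. Let $\mathcal B$ be the product of the $b_{x_j}$ over the sample points in $\mathbb S^2_+$ that lie more than $h$ from the equator. Repeated use of Lemma 12(c) gives a real $F\in C_c^\infty(\mathbb S^2_+)$ with
$$\Phi F=\mathcal B\,\Phi F_0.$$

The right side of (11) has mean $O(h)$ over uniform $x$. By the Leibniz rule and independence, for each $\zeta$,
$$\mathbb E\,|h^k\partial^k\mathcal B(\zeta)|^2\lesssim(1+C_k'h)^m\lesssim1,\qquad\mathbb E|\mathcal B(\zeta)-1|\le e^{Cmh}-1.$$
Apply Markov's inequality for $k\le s+3$, followed by interpolation and Lemma 12(a). For small $c_1$, the norm bounds and $\int F\ge\frac12$ hold with probability at least $0.98$.

With probability at least $0.98$, no sample point is within $h$ of the equator. By Lemma 12(b), $F$ then integrates to zero along every ray from a sample point in $\mathbb S^2_+$ to the equator. An edge with one endpoint in $\mathbb S^2_+$ meets the hemisphere in such a ray. An edge with both endpoints there is a difference of two such rays. All other edges miss the hemisphere. ∎

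### 4.2 Hiding the Nonlinear Terms

Because distances are observed exactly, even a small nonlinear change could reveal $F$. We mask it with a much weaker random perturbation that moves the distances in every direction. Let $\mathcal P$ be the space of spherical harmonics of degree at most $m^{1.95}$, with the $L^2$ norm. In the rest of this section, exponents denoted $C$ are absolute constants.

**Lemma 14 (A Right Inverse).** *With probability $1-o(1)$, all edge lengths lie in $[m^{-2},\pi-m^{-2}]$, and $I_X|_{\mathcal P}$ has a right inverse $J$ of norm at most $m^C$.*

*Proof.* Union bounds give the claim on lengths. They also give the following, with probability $1-o(1)$:

- No cap of radius $3m^{-0.8}$ contains three sample points.
- For each great circle through two sample points, all other sample points are at distance at least $m^{-4}$ from it.
- At most $50$ of those other points are within $m^{-1.05}$ of it.

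The failure probabilities are $O(m^{-0.2})$, $O(m^{-1})$ and $O(m^{2-0.05\cdot51})$ respectively.

We assign a function $f_e$ to each edge $e$. Call $e$ *short* if its length is below $m^{-0.8}$. In that case, let $f_e$ be a bump equal to $1$ on $e$ and supported within $2m^{-0.8}$ of an endpoint. It vanishes on all other short edges.

Suppose $e$ is long. Put $w=m^{-1.9}$ and $r_0=cm^{-0.8}$, with $c$ small. Among $53$ disjoint rectangles along $e$, choose one containing no sample point. In gnomonic coordinates about its center, write it as $|t|\le r_0$, $|y|\le w$, with its axis $y=0$ contained in $e$.

Let $\mathcal N$ consist of the other edges with both endpoints within $m^{-1.05}$ of the great circle of $e$. There are at most $52^2$ of them. With $n_{e'}$ the unit normal to the plane of $e'$, define
$$f_e(z)=\psi(t/r_0)\,p(y/w)\prod_{e'\in\mathcal N}(n_{e'}\cdot z)^2 .$$
Here $\psi,p\in C_c^\infty(-1,1)$, $\psi\ge0$, and $\psi(0)=p(0)=1$. The moments of $p$ of orders $0,\dots,k$ vanish, where $k$ is a large absolute constant.

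This function vanishes on the edges in $\mathcal N$. Along $e$, each factor $n_{e'}\cdot z$ is a sinusoid of amplitude $\gtrsim m^{-4}$. Hence $\int_ef_e\ge m^{-C}$, with $C$ independent of $k$.

Any remaining edge that meets the rectangle crosses it completely, with slope $\gtrsim m^{-1.05}$ in absolute value. Parametrized by $y$, its integral pairs $p(y/w)$ with a function whose $k$th derivative is $O(m^{1.05+1.85k})$. By the vanishing moments, the integral is $O(m^{-0.05k})$.

Thus, up to entries of size $O(m^{-0.05k})$, the matrix $(\int_{e'}f_e)$ is block triangular with respect to short and long edges. Its entries are bounded, and its two diagonal blocks are diagonal matrices with entries at least $m^{-C}$. For large $k$, its inverse has polynomially bounded norm.

Finally, $\|f_e\|_{C^j}\le C_jm^{1.9j}$ for every $j$. Projecting $f_e$ onto $\mathcal P$ therefore changes the matrix by less than any fixed negative power of $m$. ∎

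*Proof of Theorem 11.* **The random metric.** In stereographic coordinates from the south pole, take a compactly supported orthonormal wavelet basis of class $C^{s+3}$. Keep those $\psi_{jk}$, $j\ge0$, whose supports meet the closed upper hemisphere. Put
$$\varphi_\theta=\sum_{j,k}\sigma_j\theta_{jk}\psi_{jk},\qquad\sigma_j=c_2h^{s+1}(1+2^jh)^{-s-2}.$$
The $\theta_{jk}$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Summing over levels gives $\|\varphi_\theta\|_{C^k}\lesssim c_2h^{s-k}$ for $k\le s$.

Let $W$ be an independent standard Gaussian vector in $\mathcal P$, and set
$$\varphi=\varphi_\theta+\sigma W,\qquad\sigma=m^{-1.97s}.$$
With probability $1-o(1)$ we have $\|W\|_0\le m^2$. On this event, for large $s$, $\|\sigma W\|_{C^s}=o(1)$ and $\|\sigma W\|_{C^1}\le m^{-1.9s}$. For small $c_2$, the metric $(1+\varphi)^2\bar g$ then belongs to $\mathcal M$. Its area is
$$V_\theta+O(m^{-1.9s}),\qquad\text{where }V_\theta=4\pi+2\int\varphi_\theta.$$
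The law of its uniform sample is $o(1)$-close in total variation to that of a round uniform sample. We may therefore take $X$ independent of $(\theta,W)$. Condition on a sample satisfying Lemmas 13 and 14, an event of probability at least $0.95$.

**The distances are nearly Gaussian.** Write the vector of distances as
$$D(\varphi)=D(0)+I_X\varphi+R(\varphi).$$
Suppose $\|\varphi\|_{C^1},\|\varphi'\|_{C^1}\le\tau\asymp m^{1-s}$. A perturbed minimizing geodesic has round geodesic curvature $O(\tau)$, and its round length differs from that of the corresponding edge by $O(\tau)$. The sine of the edge length is $\gtrsim m^{-2}$, so the geodesic stays within $O(m^2\tau)$ of the edge. Each entry of $D(\varphi)-D(\varphi')$ lies between the integrals of $\varphi-\varphi'$ along the two minimizers. Hence
$$|R(\varphi)-R(\varphi')|\lesssim m^C\tau\,\|\varphi-\varphi'\|_{C^1},\qquad R(0)=0.$$

Fix $\theta$. On the ball $\|w\|_0\le m^2$ in $\mathcal P$, put $Y(w)=\sigma^{-1}JR(\varphi_\theta+\sigma w)$. Extend $Y$ to $\mathcal P$ by projecting onto the ball. When $W$ lies in the ball,
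$$D(\varphi)=D(0)+I_X\varphi_\theta+\sigma I_X\big(W+Y(W)\big).$$
The map $Y$ has size $O(m^{C-0.03s})$ and Lipschitz constant $O(m^{C-s})$, while $\dim\mathcal P\le m^4$. For large $s$, the map $w\mapsto w+Y(w)$ is therefore a bi-Lipschitz bijection with Jacobian $1+o(1)$. It changes the Gaussian density on the ball by a factor $1+o(1)$. So, uniformly in $\theta$, the law of the distances is $o(1)$-close in total variation to the law $\mathbb Q_\theta$ of
$$D(0)+I_X\varphi_\theta+\sigma I_XW.$$

**Shifting by the ghost.** Let $F_{jk}$ be the wavelet coefficients of the function in Lemma 13. They satisfy
$$\sum_{j,k}\frac{F_{jk}^2}{\sigma_j^2}\lesssim h^{-2s-2}\big(\|F\|_0^2+h^{2s+4}\|F\|_{s+2}^2\big)\lesssim h^{-2s-3}.$$
Put $\epsilon=c_3h^{s+3/2}$ and $\theta'_{jk}=\theta_{jk}+\epsilon F_{jk}/\sigma_j$. The square root of the coordinate density lies in $H^1(\mathbb R)$, so a shift by $t$ has squared Hellinger distance $O(t^2)$. For small $c_3$, the laws of $\theta$ and $\theta'$ are therefore within $0.1$ in total variation. On the other hand, Lemma 13 gives
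$$\mathbb Q_{\theta'}=\mathbb Q_\theta,\qquad V_{\theta'}-V_\theta\ge\epsilon.$$

For any area estimator $\widehat V$, let $p(\theta)=\mathbb Q_\theta(|\widehat V-V_\theta|\le\epsilon/3)$. Then $p(\theta)+p(\theta')\le1$, so $\mathbb E\,p(\theta)\le0.55$. Including the exceptional samples, $\widehat V$ is within $\epsilon/4$ of the true area with average probability at most $0.6+o(1)$.

An estimator of $K_{\mathbb X}(r)$ with relative error at most $cm^{-s-3/2}$ gives an estimator $\widehat V=\pi r^2/\widehat K(r)$ with error at most $\epsilon/4$, if $c$ is small. Since $0.6<2/3$, the theorem follows. ∎

## 5 Desiderata

**Intrinsic properties.** The estimators use only $D$ and the class $\mathcal M$. They require no embedding, orientation, curvature values, Euler characteristic or eigenvalue. In particular, they treat hypersurfaces and manifolds of higher codimension alike.

**Robustness and computation.** Theorem 3 concerns exact geodesic distances. Very accurate distances are necessary at this rate, because rescaling $D$ by $1+\epsilon$ changes the target by a factor $(1+\epsilon)^{-n}$. Choosing a candidate involves a search over $\mathcal M$, and we make no claim about running time.

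## 6 Discussion

For sufficiently smooth manifolds, the distance matrix determines the manifold density function far more accurately than the $1/m$ rate of the corrected counts. On surfaces, Theorems 3 and 11 identify the minimax rate as $m^{-s-3/2}$ for any class containing the round sphere.

Two questions remain open. We have not proved a matching lower bound for $n\ge3$: the product construction of Lemma 13 works at frequency $m$, which equals $m^{2/n}$ only for surfaces. Also, the threshold $s_0(n)$ from our proofs is large, and we have not determined the rate below it.
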